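# Fuzzy and Exact Optimality Conditions for Partially Calm Bilevel Semi-Infinite Programs without Lower-Level Stability

Claude

*Autonomous unpublished manuscript*

We study partially calm bilevel programs with locally Lipschitz data and arbitrarily many lower-level constraints. The necessary conditions of Jennane, Kalmoun and Lafhim require an inner semicompact solution map and a qualification that makes the value function Lipschitz. We prove a Fritz John rule, in terms of normal cones, that needs neither. Its lower-level multipliers may be singular or attached to the point at infinity, and each satisfies additional inequalities derived from lower estimates of the value function. The rule is normal as soon as the subderivative of the value function exceeds $-\infty$ in one direction compatible with the constraints. Under inner semicompactness and the limiting constraint qualification, calmness of the value function from below gives the earlier Karush–Kuhn–Tucker (KKT) system with new bounds. In that setting calmness is also necessary for the system if the lower level is convex in the follower's variable.

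*Keywords:* Bilevel programming, semi-infinite programming, value function, partial calmness, singular multipliers, multipliers at infinity.

*2020 Mathematics Subject Classification:* 90C46, 90C34, 49J52.

## 1. Introduction

This paper concerns the value function approach to nonsmooth bilevel programs whose lower level has an arbitrary number of constraints and may be unstable with respect to the leader's decision. The problem is

$$\min_{x,y}F(x,y)\quad\text{s.t. } y\in S(x),\tag{1}$$

where $S(x)$ is the solution set of

$$\min_y f(x,y)\quad\text{s.t. } g_t(x,y)\le0\ \ \forall t\in T.\tag{2}$$

Throughout, $F,f,g_t:\mathbb R^n\times\mathbb R^m\to\mathbb R$ are locally Lipschitz and $T$ is any index set. We write $G(x)$ for the feasible set of (2), $V(x)\in[-\infty,\infty]$ for its value, and $C=\operatorname{gph}G$. For $u\in C$, let $\Lambda(u)$ be the union of the finite sums $\sum_t\gamma_t\partial g_t(u)$ with $\gamma_t\ge0$ and $\gamma_tg_t(u)=0$. The *limiting constraint qualification* (LCQ) holds at $u$ if $N(u;C)\subset\Lambda(u)$.

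Jennane, Kalmoun and Lafhim [9, Theorem 6.1] consider a solution $\bar u=(\bar x,\bar y)$ that is partially calm with constant $\rho$. They assume that $S$ is inner semicompact at $\bar x$, that LCQ holds on $\{\bar x\}\times S(\bar x)$, and that

$$(a,0)\in\Lambda(\bar x,y),\ \ y\in S(\bar x)\quad\Longrightarrow\quad a=0.\tag{3}$$

They obtain points $y_s\in S(\bar x)$, vectors $u_s$ and weights $\sigma_s\ge0$ of sum one such that

$$\Big(\sum_{s=1}^{n+1}\sigma_su_s,0\Big)\in\rho^{-1}\partial F(\bar u)+\partial f(\bar u)+\Lambda(\bar u),\tag{4}$$

$$(u_s,0)\in\partial f(\bar x,y_s)+\Lambda(\bar x,y_s),\qquad s=1,\dots,n+1.\tag{5}$$

(Some lower-level terms in [9, (41)] are printed at $\bar u$. We evaluate them at $(\bar x,y_s)$, as the estimate [9, (45)] requires.)

Conditions of this type go back to Ye and Zhu [18] and to Dempe, Dutta and Mordukhovich [6]. The versions known to us rest on one of three properties of $V$. In [6, 9, 18], and in the recent tangential rule of Luo [12], $V$ is locally Lipschitz. Bai and Ye [2] require it to be Lipschitz and directionally differentiable in a critical direction. The results obtained from difference rules [7, 8, 14] require a Fréchet or convex subgradient of $V$ at $\bar x$. All three properties can fail when a competing lower-level solution appears at $\bar x$. Moreover, under LCQ, condition (3) fails whenever $\bar x$ is a boundary point of $\operatorname{dom}G$, even for linear data.

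In this work we remove both (3) and inner semicompactness. Theorem 6.1 gives a Fritz John rule under a first-order form of partial calmness alone, so $V$ may be discontinuous, infinite or unattained near $\bar x$. The rule includes inequalities that every lower-level multiplier satisfies separately. These yield normality from a lower bound on $V$ in one suitable direction (Theorem 6.2). They also give a strengthened form of (4)–(5) when (3) is replaced by calmness of $V$ from below (Corollary 6.3). We do keep partial calmness, which is restrictive [13]. The works [1, 2, 19] relax or avoid it under other hypotheses, and our results do not contain theirs.

Several ingredients have precedents. Singular lower-level multipliers occur in the Fritz John rule of Jongen, Rückmann and Stein [10] for smooth generalized semi-infinite programs with compact index sets; see also [17]. Calmness of an inner problem is used for exact penalization in [16]. Our enlargement of the epigraph of $V$ is a localized variant of the Pasch–Hausdorff envelope [15, Example 9.11], and the resulting inequalities are in the spirit of Clarke and Ledyaev [5]. The multipliers at infinity combine Cerami's weight [3] with the idea of subdifferentials at infinity [11].

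Section 2 collects the tools, and Section 3 reformulates the problem. Section 4 develops lower estimates for $V$. Fuzzy conditions are proved in Section 5. Section 6 contains the exact conditions and three examples.

## 2. Preliminaries

Norms are Euclidean and $\mathbb B$ is the closed unit ball. We write $\widehat\partial$ for the Fréchet subdifferential, and $\partial$ and $N$ for the basic (limiting) subdifferential and normal cone. We use the following facts from [15, Chapters 6, 8–10], in which all functions and maps are locally Lipschitz and all sets are closed.

**(F1)** The map $\partial\phi$ is locally bounded, and $\partial\phi$ and $N(\cdot;\Omega)$ have closed graphs. One has $\partial(\phi_1+\phi_2)\subset\partial\phi_1+\partial\phi_2$. If $z$ minimizes $\phi$ locally on $\Omega$, then $0\in\partial\phi(z)+N(z;\Omega)$.

**(F2)** $\partial(\phi\circ p)(z)\subset\bigcup\{\partial\langle\nu,p\rangle(z):\nu\in\partial\phi(p(z))\}$.

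**(F3)** If $Q\ne\emptyset$ and $p\notin Q$, then
$$\partial\big(-\operatorname{dist}(\cdot;Q)\big)(p)\subset-\operatorname{co}\Big\{\frac{p-q}{\|p-q\|}: q\text{ is a nearest point of }Q\text{ to }p\Big\}.$$
This combines [15, Example 8.53] with the identity $\operatorname{co}\partial(-\phi)=-\operatorname{co}\partial\phi$ from [4].

**(F4)** The map $G$ is *calm* at $(\bar x,y)\in C$ if there are $c\ge0$ and a neighborhood $W$ of $y$ with $G(x)\cap W\subset G(\bar x)+c\|x-\bar x\|\mathbb B$ for $x$ near $\bar x$. By the Mordukhovich criterion, this holds if $(a,0)\in N((\bar x,y);C)$ implies $a=0$. It also holds if $C$ is a finite union of polyhedra.

When $V(\bar x)$ is finite, the *subderivative*
$$dV(\bar x)(d)=\liminf_{\tau\downarrow0,\ d'\to d}\frac{V(\bar x+\tau d')-V(\bar x)}{\tau}$$
is lower semicontinuous in $d$. The function $V$ is *calm from below* at $\bar x$ if $V(x)\ge V(\bar x)-L\|x-\bar x\|$ for some $L\ge0$ and all $x$ near $\bar x$. This allows discontinuities and the value $+\infty$.

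**Definition 2.1.** The map $S$ is *inner semicompact* at $\bar x$ if every sequence $x_k\to\bar x$ in $\operatorname{dom}G$ has a subsequence along which there are convergent $y_k\in S(x_k)$. It is *inner semicontinuous* at $(\bar x,\bar y)$ if the limit can always be taken to be $\bar y$.

Existence of solutions at nearby feasible parameters is part of this definition. The theorem of [9] also needs it, as Example 6.6 shows.

Finally, $\widehat Y=\mathbb R^m\cup\{\infty\}$ is the one-point compactification of $\mathbb R^m$, with a compatible metric $\chi$.

## 3. The problem and its reformulation

Fix $\bar u=(\bar x,\bar y)\in\operatorname{gph}S$ and put $\bar v=V(\bar x)=f(\bar u)$. Points of the closed set $C$ are written $u=(x,y)$.

If $\bar u$ is a local solution of (1) that is partially calm with constant $\rho>0$, then it minimizes $F+\rho(f-V)$ locally on $C$; see [18] and [9, Lemma 3.2]. We need only the following first-order consequence:

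$$\forall\varepsilon>0:\quad V(x)\le f(u)+\rho^{-1}\big(F(u)-F(\bar u)\big)+\varepsilon\|u-\bar u\|\quad\text{for all }u\in C\text{ near }\bar u.\tag{6}$$

Next we specify which lower-level solutions must be taken into account. Put $\widehat S=S(\bar x)\cup\{\infty\}$, a compact subset of $\widehat Y$.

**Definition 3.1.** A nonempty closed set $Z\subset\widehat S$ is *attracting* if for every open $U\supset Z$ in $\widehat Y$ there is $\delta>0$ such that

$$V(x)=\inf\{f(x,z):z\in G(x)\cap U\}\quad\text{whenever }\|x-\bar x\|\le\delta,\ V(x)\le\bar v+\delta.\tag{7}$$

**Lemma 3.2.** *The set $\widehat S$ is always attracting. If $S$ is inner semicompact at $\bar x$, then some compact subset of $S(\bar x)$ is attracting. If $S$ is inner semicontinuous at $\bar u$, then $\{\bar y\}$ is attracting.*

*Proof.* If $U\supset\widehat S$ is open, its complement is a compact subset of $\mathbb R^m$ disjoint from $S(\bar x)$. Since $C$ is closed and $f$ is continuous, there is $\delta>0$ such that $f(x,z)>\bar v+2\delta$ whenever $(x,z)\in C$, $\|x-\bar x\|\le\delta$ and $z\notin U$. This gives (7).

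Under inner semicompactness there is $R$ with $S(x)\cap R\mathbb B\ne\emptyset$ for all $x\in\operatorname{dom}G$ near $\bar x$. Otherwise we could choose $x_k\to\bar x$ in $\operatorname{dom}G$ with $S(x_k)\cap k\mathbb B=\emptyset$. Put $Z=S(\bar x)\cap R\mathbb B$. If $Z$ is not attracting, there are an open $U\supset Z$ and $x_k\to\bar x$ with $\limsup V(x_k)\le\bar v$ and $S(x_k)\cap U=\emptyset$. But every cluster point of a sequence $y_k\in S(x_k)\cap R\mathbb B$ lies in $Z$, a contradiction. For $Z=\{\bar y\}$, such a sequence $x_k$ directly contradicts inner semicontinuity. □

## 4. Lower estimates for the marginal function

We measure the contribution of each $y\in\widehat S$ to the first-order behavior of $V$ by

$$h_y(d)=\liminf_{\substack{\tau\downarrow0,\ d'\to d,\ z\to y\\(\bar x+\tau d',z)\in C}}\frac{f(\bar x+\tau d',z)-\bar v}{\tau}\ \ge\ dV(\bar x)(d).\tag{8}$$

The lower limit is $+\infty$ if there are no admissible sequences. We also put
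$$\ell(y)=\inf\{L\ge0: f(x,z)\ge\bar v-L\|x-\bar x\|\text{ for all }(x,z)\in C\text{ near }(\bar x,y)\}\in[0,\infty].$$
A constant that is admissible at $y$ is admissible at nearby points, so $\ell$ is upper semicontinuous.

**Definition 4.1.** A *test family* on an attracting set $Z$ assigns to each $y\in Z$ a compact convex, possibly empty, set $P(y)\subset\mathbb R^n\times\mathbb R$ such that:

1. $\alpha\le h_y(d)$ for all $(d,\alpha)\in P(y)$;
2. if $y_k\to y$ in $Z$ and $(d,\alpha)\in P(y)$, then for large $k$ there are $(d_k,\alpha_k)\in P(y_k)$ with $d_k\to d$ and $\liminf\alpha_k\ge\alpha$.

By (8), any compact convex set on which $\alpha\le dV(\bar x)(d)$ defines a constant test family. Another test family is
$$P_\ell(y)=\mathbb B\times\{-\ell(y)\}\ \text{ if }\ell(y)<\infty,\qquad P_\ell(y)=\emptyset\ \text{ otherwise}.$$
Indeed, $h_y(d)\ge-\ell(y)\|d\|$ when $\ell(y)$ is finite, and the second property follows from upper semicontinuity.

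**Proposition 4.2.** *Let $Z$ be attracting.*

(i) *$V$ is calm from below at $\bar x$ if and only if $\ell$ is finite on $Z$. Every calmness constant of $V$ bounds $\ell$ on $\widehat S$.*

(ii) *If $y\in S(\bar x)$ and $G$ is calm at $(\bar x,y)$, then $\ell(y)<\infty$. This is so if LCQ and the implication (3) hold at $(\bar x,y)$.*

(iii) *Suppose that all $f(x,\cdot)$ and $g_t(x,\cdot)$ are convex. If $(a,0)\in\partial f(\bar x,y)+\Lambda(\bar x,y)$ for some $a$ and some $y\in S(\bar x)$, then $\ell$ is finite on $S(\bar x)$.*

*Proof.* (i) The bound on $\ell$ follows from $f(x,z)\ge V(x)$ on $C$. Conversely, if $\ell$ is finite on $Z$, compactness gives an open $U\supset Z$ and one constant $L$ such that $f(x,z)\ge\bar v-L\|x-\bar x\|$ for $x$ near $\bar x$ and $z\in G(x)\cap U$. Now apply (7).

(ii) For $(x,z)\in C$ near $(\bar x,y)$, choose $z'\in G(\bar x)$ with $\|z-z'\|\le c\|x-\bar x\|$. Then use $f(\bar x,z')\ge\bar v$ and the Lipschitz continuity of $f$. The last assertion follows from (F4).

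(iii) For a continuous function that is convex in $y$, the second component of a Fréchet subgradient is a convex subgradient in $y$. This property passes to basic subgradients by taking limits. Hence $y$ minimizes $\mathcal L(\bar x,\cdot)$ with value $\bar v$, where $\mathcal L=f+\sum_t\gamma_tg_t$ is formed with the finitely many multipliers in the assumed inclusion. On $C$ we get
$$f(x,z)\ge\mathcal L(x,z)\ge\bar v+\mathcal L(x,z)-\mathcal L(\bar x,z),$$
and $\mathcal L$ is locally Lipschitz. □

We now construct a closed enlargement of the epigraph of $V$. Fix an attracting set $Z$, a test family $P$ and $\varepsilon\in(0,1)$.

Each $y\in Z$ has a neighborhood $W_y$ and a number $\tau_y>0$ such that

$$f(\bar x+\tau d',z)\ge\bar v+\tau(\alpha-\varepsilon/2)\tag{9}$$

whenever $0<\tau\le\tau_y$, $(d,\alpha)\in P(y)$, $\|d'-d\|\le\tau_y$, $z\in W_y$ and $(\bar x+\tau d',z)\in C$. Otherwise compactness of $P(y)$ would give $(d,\alpha)\in P(y)$ with $h_y(d)\le\alpha-\varepsilon/2$.

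We take $W_y$ of $\chi$-diameter at most $\varepsilon$. It is a closed ball if $y\ne\infty$, and the complement of an open ball if $y=\infty$. Choose a $C^1$ function $\theta_y:\mathbb R^m\to[0,1]$ that equals $1$ outside $\operatorname{int}W_y$ and vanishes on an open neighborhood $U_y\subset W_y$ of $y$.

Finitely many of these neighborhoods, with centers $y^i$, cover $Z$. Denote the corresponding objects by $U_i,W_i,\theta_i$, and let $\tau_0=\min_i\tau_{y^i}$. Each $W_i\setminus U_i$ is a compact subset of $\mathbb R^m$.

Put $w(z)=\frac12\log(1+\|z\|^2)$. Let $Q\subset\mathbb R^n\times\mathbb R\times\mathbb R$ consist of all points

$$\big(x-\tau d,\ \ f(x,z)+\theta_i(z)-\tau(\alpha-\varepsilon)+\beta,\ \ w(z)+\beta'\big),\tag{10}$$

where $i$ is any index, $(x,z)\in C$, $z\in W_i$, $0\le\tau\le\tau_0$, $(d,\alpha)\in P(y^i)$ and $\beta,\beta'\ge0$. If $P(y^i)=\emptyset$, we set $\tau=0$ and omit the terms containing it. The third coordinate will take the place of a compactness assumption.

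**Lemma 4.3.** (i) *$Q$ is closed and contains no point $(\bar x,b,r)$ with $b<\bar v$.*

(ii) *There is $\delta>0$ such that, if $\|x-\bar x\|\le\delta$, $V(x)\le\bar v+\delta$ and $b>V(x)$, then $(x,b,r)\in Q$ for all large $r$.*

(iii) *There is $\eta>0$ such that every representation (10) of a point $(a,b,r)$ with $\|(a,b)-(\bar x,\bar v)\|\le\eta$ satisfies $\tau<\tau_0$, $z\in\operatorname{int}W_i$ and*

$$\|x-\bar x\|\le\varepsilon,\qquad|f(x,z)+\beta-\bar v|\le\varepsilon,\qquad(1+\|z\|)\|\nabla\theta_i(z)\|\le\varepsilon.\tag{11}$$

*Proof.* (i) Along a convergent sequence in $Q$, the third coordinate bounds $z$ and $\beta'$. Then $x$ and $\beta$ are bounded too, and passing to a subsequence of representations proves closedness.

Applying (9) with $d'=d+(a-\bar x)/\tau$ to a representation of $(a,b,r)$ gives

$$\tau>0,\ \ \|a-\bar x\|\le\tau\tau_0\quad\Longrightarrow\quad b\ge\bar v+\tau\varepsilon/2.\tag{12}$$

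Thus $a=\bar x$ implies $b\ge\bar v$ when $\tau>0$. When $\tau=0$, it implies $b\ge f(\bar x,z)\ge\bar v$.

(ii) Apply (7) to $U=\bigcup_iU_i$. It gives $i$ and $z\in G(x)\cap U_i$ with $f(x,z)<b$. Since $\theta_i(z)=0$, we may take $\tau=0$ and any $r\ge w(z)$.

(iii) Consider any sequence of representations with fixed $i$ and $(a_k,b_k)\to(\bar x,\bar v)$. By (12),
$$\tau_k\le\max\{\|a_k-\bar x\|/\tau_0,\ 2|b_k-\bar v|/\varepsilon\}\to0.$$
Hence $x_k\to\bar x$ and $f(x_k,z_k)+\theta_i(z_k)+\beta_k\to\bar v$.

If $z_k\in U_i$, then $\theta_i$ and $\nabla\theta_i$ vanish at $z_k$. The other $z_k$ lie in the compact set $W_i\setminus U_i$. Any of their cluster points $z$ belongs to $G(\bar x)$ and satisfies $f(\bar x,z)+\theta_i(z)\le\bar v$. So $\theta_i(z)=0$, and $\nabla\theta_i(z)=0$ because $\theta_i\ge0$. Consequently
$$\theta_i(z_k)+(1+\|z_k\|)\|\nabla\theta_i(z_k)\|\to0.$$
In particular $\theta_i(z_k)<1$, and hence $z_k\in\operatorname{int}W_i$, for large $k$. All the assertions therefore hold eventually along every such sequence, which proves the existence of $\eta$. □

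## 5. Fuzzy necessary optimality conditions

The approximate conditions come from maximizing a perturbed distance to $Q$.

**Theorem 5.1.** *Let $\bar u\in\operatorname{gph}S$ satisfy (6), let $Z$ be attracting, and let $P$ be a test family on $Z$. For every $\varepsilon\in(0,1)$ there are $u_0\in C\cap(\bar u+\varepsilon\mathbb B)$ and, for $s=1,\dots,n+3$, elements*
$$y_s\in Z,\quad(x_s,z_s)\in C,\quad\sigma_s\ge0,\quad(\xi_s,\zeta_s)\in\sigma_s\partial f(x_s,z_s)+N((x_s,z_s);C)$$
*such that, with $\lambda=\sum_s\sigma_s$,*

$$\|x_s-\bar x\|\le\varepsilon,\qquad\chi(z_s,y_s)\le\varepsilon,\qquad(1+\|z_s\|)\|\zeta_s\|\le3\varepsilon,\tag{13}$$

$$f(x_s,z_s)\le\bar v+\varepsilon,\qquad\sigma_s|f(x_s,z_s)-\bar v|\le\varepsilon,\tag{14}$$

$$\Big(\sum_s\xi_s,0\Big)\in\lambda\big(\rho^{-1}\partial F(u_0)+\partial f(u_0)\big)+N(u_0;C)+2\varepsilon\mathbb B,\tag{15}$$

$$\langle\xi_s,d\rangle\ge\sigma_s(\alpha-\varepsilon)\quad\forall(d,\alpha)\in P(y_s),\tag{16}$$

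$$1-\varepsilon\le\lambda+\sum_s\|\xi_s\|\le2.\tag{17}$$

*Proof.* Take $Q$, $\delta$ and $\eta$ from Lemma 4.3, and put
$$\psi(u)=f(u)+\rho^{-1}(F(u)-F(\bar u))+\varepsilon\|u-\bar u\|.$$

*Step 1: an auxiliary maximum.* By (6) and continuity, there is $\delta_1\in(0,\min\{\delta,\varepsilon\}]$ such that
$$V(x)\le\psi(u)\quad\text{and}\quad V(x)\le f(u)\le\bar v+\delta\qquad\text{on }D=C\cap(\bar u+\delta_1\mathbb B).$$

For $\kappa>0$ define $p(u,r)=(x,\psi(u)-\kappa,r)$. For each $u\in D$, Lemma 4.3(ii) gives $(x,\psi(u)+\kappa,r)\in Q$ for all large $r$. For these $r$ we have $\operatorname{dist}(p(u',r);Q)\le3\kappa$ for all $u'$ in a neighborhood of $u$ that does not depend on $r$. By compactness of $D$, there is $r_0$ such that

$$\operatorname{dist}(p(u,r);Q)\le3\kappa\qquad\text{for all }u\in D,\ r\ge r_0-1.\tag{18}$$

Let $(u_0,\hat r)$ maximize
$$\operatorname{dist}(p(u,r);Q)-\varepsilon\|u-\bar u\|-\varepsilon|r-r_0|$$
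on $D\times[r_0-1,r_0+1]$. The maximum is positive, since $p(\bar u,r_0)=(\bar x,\bar v-\kappa,r_0)$ lies outside the closed set $Q$. Hence $\hat p=p(u_0,\hat r)\notin Q$, and (18) gives
$$\|u_0-\bar u\|+|\hat r-r_0|\le3\kappa/\varepsilon.$$

The set $Q$ does not depend on $\kappa$. We may therefore fix $\kappa$ so small that $\|u_0-\bar u\|<\delta_1$, $|\hat r-r_0|<1$, and Lemma 4.3(iii) applies to every nearest point of $Q$ to $\hat p$.

*Step 2: the nearest points.* Let $q$ be such a point, fix a representation (10) of it, and write
$$\nu=\frac{\hat p-q}{\|\hat p-q\|}=(\xi,-\sigma,-\mu).$$
Since $q$ is nearest,

$$\langle\nu,q'-q\rangle\le\frac{\|q'-q\|^2}{2\|\hat p-q\|}\qquad\forall q'\in Q.\tag{19}$$

Varying $\beta$ and $\beta'$ gives $\sigma,\mu\ge0$ and $\sigma\beta=0$. By (11), $f(x,z)\le\bar v+\varepsilon$ and $\sigma|f(x,z)-\bar v|\le\varepsilon$.

Let $(d,\alpha)$ be any element of $P(y^i)$. Since this set is convex and $\tau<\tau_0$, the point $q-\tau'(d,\alpha-\varepsilon,0)$ lies in $Q$ for small $\tau'>0$. Insert it into (19), divide by $\tau'$ and let $\tau'\downarrow0$. This gives
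$$\langle\xi,d\rangle\ge\sigma(\alpha-\varepsilon).$$

Finally, we vary $(x,z)$ within $C$, which is allowed because $z\in\operatorname{int}W_i$. The point (10) is a locally Lipschitz function of $(x,z)$. So (19) shows that, for some $c>0$, the point $(x,z)$ is a local minimizer on $C$ of
$$(x',z')\mapsto\sigma\big(f(x',z')+\theta_i(z')\big)+\mu w(z')-\langle\xi,x'\rangle+c\|(x',z')-(x,z)\|^2.$$
By (F1),
$$(\xi,\zeta)\in\sigma\partial f(x,z)+N((x,z);C),\qquad\zeta=-\sigma\nabla\theta_i(z)-\mu\nabla w(z).$$
Since $\sigma\le1$ and $(1+\|z\|)\|\nabla w(z)\|\le2$, we have $(1+\|z\|)\|\zeta\|\le\varepsilon+2\mu$.

*Step 3: stationarity.* Apply (F1)–(F3) to the maximum in Step 1, and then Carathéodory's theorem in $\mathbb R^{n+2}$. We obtain $n+3$ nearest points, with unit vectors $(\xi^s,-\sigma^s,-\mu^s)$, and weights $\omega_s\ge0$ of sum one such that
$$\Big(\sum_s\omega_s\xi^s,0\Big)\in\Big(\sum_s\omega_s\sigma^s\Big)\partial\psi(u_0)+N(u_0;C)+\varepsilon\mathbb B,\qquad\sum_s\omega_s\mu^s\le\varepsilon.$$
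The second relation is stationarity with respect to $r$.

For the $s$-th nearest point, let $(x_s,z_s)$, $\zeta^s$ and $y_s=y^i$ be the objects from Step 2. Put $(\xi_s,\zeta_s,\sigma_s)=\omega_s(\xi^s,\zeta^s,\sigma^s)$. Step 2 and the bound $\omega_s\mu^s\le\varepsilon$ give (13), (14) and (16). Inclusion (15) follows from $\lambda\le1$ and $\partial\psi\subset\rho^{-1}\partial F+\partial f+\varepsilon\mathbb B$. Averaging the inequalities $1-\mu^s\le\|\xi^s\|+\sigma^s\le2$ gives (17). □

## 6. Exact necessary optimality conditions using basic subdifferentials

For $y\in S(\bar x)$, define the cone of lower-level multipliers
$$M(y)=\{(\xi,\sigma):\sigma\ge0,\ (\xi,0)\in\sigma\partial f(\bar x,y)+N((\bar x,y);C)\}.$$
Let $M(\infty)$ be the cone of all limits of pairs $(\xi_k,\sigma_k)$ such that, for some $(x_k,z_k)\in C$ and $\zeta_k\in\mathbb R^m$,
$$\sigma_k\ge0,\qquad(\xi_k,\zeta_k)\in\sigma_k\partial f(x_k,z_k)+N((x_k,z_k);C),$$
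$$x_k\to\bar x,\qquad\|z_k\|\to\infty,\qquad\|z_k\|\,\|\zeta_k\|\to0,$$
$$\limsup_kf(x_k,z_k)\le\bar v,\qquad\sigma_k(f(x_k,z_k)-\bar v)\to0.$$
A multiplier is *singular* if $\sigma=0\ne\xi$. Wherever LCQ holds, the normal vectors here and below belong to $\Lambda$, so each is generated by finitely many active constraints.

The following is our main result. The choice $Z=\widehat S$, $P=P_\ell$ is available for every problem.

**Theorem 6.1.** *Let $\bar u$ be a local solution of (1) that is partially calm with constant $\rho$, or more generally a point of $\operatorname{gph}S$ satisfying (6). Let $Z$ be attracting and let $P$ be a test family on $Z$. Then there are points $y_s\in Z$ and pairs $(\xi_s,\sigma_s)$, $s=1,\dots,n+1$, not all zero, such that*

$$(\xi_s,\sigma_s)\in M(y_s),\qquad\lambda:=\sum_{s=1}^{n+1}\sigma_s\in\{0,1\},\tag{20}$$

$$\Big(\sum_{s=1}^{n+1}\xi_s,0\Big)\in\lambda\big(\rho^{-1}\partial F(\bar u)+\partial f(\bar u)\big)+N(\bar u;C),\tag{21}$$

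$$\langle\xi_s,d\rangle\ge\sigma_s\alpha\qquad\text{for all }(d,\alpha)\in P(y_s)\text{ and all }s.\tag{22}$$

*For $P=P_\ell$, condition (22) reads*

$$\|\xi_s\|\le\ell(y_s)\,\sigma_s\qquad\text{whenever }\ell(y_s)<\infty.\tag{23}$$

*Proof.* Apply Theorem 5.1 with $\varepsilon_k\downarrow0$, and mark the resulting objects by a superscript $k$. By (17) and compactness of $Z$, we may assume that
$$(y_s^k,\xi_s^k,\sigma_s^k)\to(y_s,\xi_s,\sigma_s),\qquad s=1,\dots,n+3.$$
By (17), the limit pairs are not all zero. By (13), $x_s^k\to\bar x$, $z_s^k\to y_s$ and $\zeta_s^k\to0$.

If $y_s\ne\infty$, then (F1) gives $(\xi_s,\sigma_s)\in M(y_s)$. If $y_s=\infty$, the same inclusion follows from (13), (14) and the definition. Likewise, (15) and (F1) give (21), so far with $n+3$ terms and $\lambda=\sum_s\sigma_s\ge0$.

Given $(d,\alpha)\in P(y_s)$, take $(d_k,\alpha_k)\in P(y_s^k)$ as in Definition 4.1. By (16),
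$$\langle\xi_s^k,d_k\rangle\ge\sigma_s^k(\min\{\alpha_k,\alpha\}-\varepsilon_k),$$
and the limit is (22).

It remains to reduce the number of terms. Membership in $M(y_s)$ and (22) are preserved when a pair is multiplied by a nonnegative number, while (21) depends only on $\sum_s(\xi_s,\sigma_s)$. If this sum is nonzero, Carathéodory's theorem for cones in $\mathbb R^{n+1}$ represents it with at most $n+1$ pairs. If it is zero, then all $\sigma_s$ vanish and $0$ lies in the convex hull of the nonzero $\xi_s\in\mathbb R^n$. At most $n+1$ of them then suffice. Finally, if $\lambda>0$, divide all pairs by $\lambda$. □

The inequalities (22) allow us to exclude $\lambda=0$ even when singular multipliers exist.

**Theorem 6.2.** *Let $\bar u$ and $Z$ be as in Theorem 6.1.*

(i) *Suppose that some $d\in\mathbb R^n$ satisfies*

$$dV(\bar x)(d)>-\infty\qquad\text{and}\qquad\langle a,d\rangle\le0\ \text{ whenever }(a,0)\in N(\bar u;C).\tag{24}$$

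*Then (20)–(21) hold with $\lambda=1$ and some $y_s\in Z$.*

(ii) *If $V$ is calm from below at $\bar x$, then (20), (21) and (23) hold with $\lambda=1$, some $y_s\in Z$, and no singular multipliers.*

*Proof.* (i) By lower semicontinuity, there are $\delta>0$ and $\alpha\in\mathbb R$ with $dV(\bar x)\ge\alpha$ on $d+\delta\mathbb B$. Apply Theorem 6.1 to the constant test family $(d+\delta\mathbb B)\times\{\alpha\}$. Then (22) becomes
$$\delta\|\xi_s\|\le\langle\xi_s,d\rangle-\sigma_s\alpha.$$
If $\lambda=0$, then all $\sigma_s$ vanish and $(\sum_s\xi_s,0)\in N(\bar u;C)$. Summing and using (24) gives $\delta\sum_s\|\xi_s\|\le0$. This contradicts nontriviality.

(ii) By Proposition 4.2(i), $\ell$ is finite on $Z$. Take $P=P_\ell$. By (23), $\sigma_s=0$ implies $\xi_s=0$, so nontriviality forces $\lambda=1$. □

The direction in (24) need not be critical, and $dV(\bar x)$ may equal $-\infty$ in other directions. The second requirement in (24) holds if $(d,e)$ is a Clarke tangent vector to $C$ at $\bar u$ for some $e$. It holds for every $d$ if LCQ and (3) are imposed at $\bar u$ alone.

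We now return to the system of [9].

**Corollary 6.3.** *Let $\bar u$ be as in Theorem 6.1. Suppose that $S$ is inner semicompact at $\bar x$ and that LCQ holds on $\{\bar x\}\times S(\bar x)$.*

(i) *If $V$ is calm from below at $\bar x$ with constant $L$, then (4)–(5) hold with $\|u_s\|\le\ell(y_s)\le L$. Condition (3) implies such calmness.*

(ii) *If all $f(x,\cdot)$ and $g_t(x,\cdot)$ are convex, then (4)–(5) is solvable if and only if $V$ is calm from below at $\bar x$.*

*If $S$ is inner semicontinuous at $\bar u$, then (i) holds with all $y_s=\bar y$, and LCQ and (3) need only be considered at $\bar u$.*

*Proof.* Take an attracting set $Z\subset S(\bar x)$ from Lemma 3.2, with $Z=\{\bar y\}$ in the inner semicontinuous case. Apply Theorem 6.2(ii), and put $u_s=\xi_s/\sigma_s$ when $\sigma_s>0$. For an index of weight zero we have $\xi_s=0$, and we copy $(y_s,u_s)$ from an index of positive weight. LCQ now gives (4)–(5), and (23) gives the bounds. Condition (3) implies calmness by Proposition 4.2(ii) and (i). In the convex case, (5) implies calmness by Proposition 4.2(iii) and (i). □

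Thus Corollary 6.3 contains Theorems 6.1 and 6.2 of [9], with a weaker hypothesis and a stronger conclusion.

**Remark 6.4.** If $a\in\widehat\partial V(\bar x)$, then $\{(d,\langle a,d\rangle):d\in\mathbb B\}$ is a constant test family. For this family, (22) says that $\xi_s=\sigma_sa$. Hence $\lambda=1$ and
$$(a,0)\in\rho^{-1}\partial F(\bar u)+\partial f(\bar u)+N(\bar u;C).$$
In the present setting, Theorem 6.1 therefore also contains the inclusion behind the difference rule approach of [7, 8, 14].

Our first example shows that singular multipliers are needed, and that (23) can turn an uninformative system into a sharp test.

**Example 6.5.** Let $x\in\mathbb R^2$, $y=(p,q)\in\mathbb R^2$, $f=p$ and $F=c_1x_1+c_2x_2+c_3p$. The lower-level constraints are
$$-q\le0,\qquad q-1\le0,\qquad q(1-q)\le0,\qquad(1-q)(\pm p-x_1)\le0,$$
$$q(2tp-t^2-x_2)\le0\quad\forall t\in[-1,1].$$
For $x$ near $\bar x=0$, the set $C$ has the two branches $\{q=0,\ |p|\le x_1\}$ and $\{q=1,\ p^2\le x_2\}$. Their optimal values are $-x_1$ for $x_1\ge0$ and $-\sqrt{x_2}$ for $x_2\ge0$. The set $Z=S(0)$ is attracting and consists of $\bar y=(0,0)$ and $y'=(0,1)$, with $\ell(\bar y)=1$ and $\ell(y')=\infty$. Near $\bar u=0$,
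$$\operatorname{gph}S=\{q=0,\ p=-x_1,\ x_1\ge0,\ x_2\le x_1^2\}.$$
The normal cones are
$$N(\bar u;C)=\{(-a-b,0,a-b,e):a,b\ge0,\ e\in\mathbb R\},$$
$$N((0,y');C)=\{(0,-\gamma,0,e):\gamma\ge0,\ e\in\mathbb R\}.$$
Both are generated by active gradients, so LCQ holds at both points.

Without (23), the single pair $((-1,0),0)\in M(\bar y)$ solves (20)–(21) for every $F$. With (23), the pairs at $\bar y$ are $((-\sigma,0),\sigma)$, and those at $y'$ are $((0,-\gamma),0)$. Writing $\gamma$ for the sum of the latter coefficients, (21) becomes
$$\gamma=-\frac{\lambda c_2}{\rho},\qquad a=\frac{\lambda(c_1-c_3)}{2\rho},\qquad b=\lambda\Big(1+\frac{c_1+c_3}{2\rho}\Big).$$
Nontriviality forces $\lambda=1$. The system is solvable for some $\rho$ exactly when $c_1\ge c_3$ and $c_2\le0$. These are precisely the conditions for $F$ to be nonnegative on the contingent cone to $\operatorname{gph}S$ at $\bar u$.

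For $F=x_1-x_2$, the origin is a partially calm local solution with $\rho=1$. Indeed, on the first branch $F\ge0$ when $x_2\le0$, while for small $x_2>0$,
$$F+f-V\ge(x_1+p)+\sqrt{x_2}-x_2\ge0.$$
Yet (4)–(5) has no solution. Inclusion (5) fails at $y'$, and the $x_2$-component of (4) then reads $0=-1/\rho$. Here $\widehat\partial V(0)=\emptyset$. Also, $V$ is not Lipschitz in any direction with $d_2\ge d_1\ge0$, and every critical direction satisfies these inequalities. So none of the three properties of $V$ listed in Section 1 holds, whereas (24) holds with $d=(1,-1)$.

The point at infinity cannot be omitted either.

**Example 6.6.** Let $n=m=1$, $G(x)=\mathbb R$, $F=x$ and
$$f(x,y)=\frac{y^2}{1+y^4}+\frac{xy^2}{1+y^2}.$$
Then $V(x)=\min\{0,x\}$. We have $S(x)=\{0\}$ for $x\ge0$ and $S(x)=\emptyset$ for $x<0$. Since $f\ge0$ near the origin, $\bar u=0$ is a partially calm solution with $\rho=1$. LCQ and (3) hold trivially, but (4)–(5) would give $0=1/\rho$. Thus inner semicompactness tested only at parameters with $S(x)\ne\emptyset$ would not suffice for (4)–(5).

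On the other hand, $M(0)=\{(0,\sigma):\sigma\ge0\}$ and $M(\infty)=\{(\sigma,\sigma):\sigma\ge0\}$. For every $\rho\ge1$, conditions (20)–(21) hold with $\lambda=1$ and weight $1/\rho$ at infinity.

Finally, the linear lower bounds in Theorem 6.2 cannot be replaced by Hölder bounds of any exponent below one.

**Example 6.7.** Fix $k>1$. Let $x\in\mathbb R^2$, $y\in\mathbb R$, $f=-y^2$ and $F=y^2+x_2$, with the constraints
$$|y|^{2k}-x_1\le0,\qquad|x_2|^k-x_1\le0.$$
These are convex and $C^1$ and have a Slater point in $(x,y)$, so LCQ holds throughout $C$. The map $G$ is locally bounded, so $M(\infty)=\emptyset$. On its domain, $V(x)=-x_1^{1/k}\ge-\|x\|^{1/k}$.

On $C$ we have $F+f-V=x_2+x_1^{1/k}\ge0$. Hence $\bar u=0$ is a partially calm solution, and $S(0)=\{0\}$. Since $\nabla f(0)=0$ and $N(0;C)=\mathbb R_-\times\{0\}\times\{0\}$, the $x_2$-component of (21) reads $0=\lambda/\rho$. Thus $\lambda=0$ for every $\rho$.

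## 7. Conclusion

For locally Lipschitz bilevel semi-infinite programs, partial calmness alone yields a Fritz John rule with $n+1$ lower-level multipliers, provided that singular multipliers and multipliers at infinity are admitted. The examples show that both kinds are needed and that normality can fail. One direction satisfying (24) ensures normality. Under inner semicompactness and LCQ, calmness of $V$ from below gives the system of [9] with explicit bounds, and it is necessary for that system when the lower level is convex in $y$. We have not addressed whether similar inequalities hold for reformulations that do not rely on partial calmness.
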